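# Stability, Critical Points and Finite Termination for Truncated $\ell_{1-2}$ Minimization with Prior Support Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Liang recently gave null space conditions that characterize local and global recovery of all $k$-sparse signals by truncated $\ell_{1-2}$ minimization, when $t<k$ support indices are known and the data are exact. We draw stronger conclusions from the same conditions. Their global condition is equivalent to an error bound that is linear in the noise and in the sparsity defect, with a constant that depends on the matrix but not on the signal. Their local condition, together with injectivity on the signal class, gives such a bound for a decoder that solves $O(n^2)$ linear programs in dimension $n$. We also find the necessary and sufficient conditions under which every sparse signal is the *only* local minimizer, and the *only* critical point. Under the latter condition, the difference-of-convex algorithm (DCA), with exact data and exact subproblem solutions, reaches the signal from every starting point in at most $k-t+1$ iterations. This count is attained for all $k$ and $t$. For $k\ge2$ the condition follows from $\delta_{2k}<\sqrt{3(k-1)/(7k-4t+1)}$. For all $t\le k-2$ this is strictly weaker than the hypothesis $\delta_{2k}<(t+1)/(2k-t-1)$ from which Xie and Liang obtain local recovery.

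**Keywords:** compressed sensing, truncated $\ell_{1-2}$ minimization, null space property, stable recovery, critical point, DCA, restricted isometry property.

**AMS subject classifications:** 90C26, 94A12, 65K10.

## 1 Introduction

In compressed sensing one observes $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$, and uses the sparsity of $x$ to make up for the missing equations. Minimizing $\|z\|_0$ subject to $Az=y$ is NP-hard [2], so the number of nonzero entries is usually replaced by a continuous penalty.

**Relaxed models.** For the $\ell_1$ norm, the null space property characterizes exact recovery of all $k$-sparse vectors. It also yields stability, and the minimizer is found by linear programming [2]. Sharp restricted isometry (RIP) conditions are given in [3].

For the nonconvex penalty $\|z\|_1-\|z\|_2$ studied in [4], exactness, stability and computation are separate questions. Tran and Webster [5] showed that the $\ell_1$ null space property suffices for exact recovery, and Bi and Tang [6] found necessary and sufficient conditions. Error bounds have been proved under sufficient conditions of RIP or restricted eigenvalue type [4, 7, 8].

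The minimization problem is NP-hard in general [9]. The DCA of [4], started at zero, is known to do no worse than $\ell_1$ minimization [10]. Hu, Wang and Yang [8] point out that the general convergence theory of the standard algorithms reaches only stationary points. They design modified thresholding schemes that approach the signal under the RIP.

**Prior support information.** If the indices outside a set $T\subseteq[n]$ are believed to be active, it is natural to leave them unpenalized. See [11, 12] for the $\ell_1$ norm, and [13] for a sufficient condition for robust $\ell_{1-2}$ recovery with partially known support.

**The truncated model.** Xie and Liang [1] consider
$$
\min_{z\in\mathbb R^n}\ F(z):=\|z_T\|_1-\|z_T\|_2\quad\text{subject to}\quad Az=y. \tag{1}
$$
Extending [6], they characterize the matrices for which every $k$-sparse $x$ with $T^C\subseteq\operatorname{supp}(x)$ is a strict local minimizer [1, Theorem 2.10], or the unique global minimizer [1, Theorem 2.18]. They leave open both stable recovery and guarantees for their DCA.

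**Contributions and outline.** Let $t=|T^C|$ and $s=k-t\ge1$. The results below include the conventional model, $t=0$.

1. *Stability without further hypotheses.* The condition of [1, Theorem 2.18] is equivalent to a linear error bound for global minimizers, valid for noisy data and arbitrary signals (Theorem 2.7). The constant depends on $A,T,s$ and is obtained by compactness.
2. *Uniqueness of local minimizers.* We characterize the matrices for which no sparse signal competes with another local minimizer, or with another critical point (Theorem 2.4). These conditions are more restrictive than those of [1], and Proposition 2.9 gives the exact loss in sparsity for the second one.
3. *A better RIP theorem.* Theorem 2.10 has a strictly weaker hypothesis and a stronger conclusion than [1, Theorem 2.23].
4. *Algorithms.* With exact data and exact subproblem solutions, if every DCA sequence converges to the signal for all sparse signals, then it arrives within $s+1$ steps. This bound is optimal (Theorems 3.2 and 3.3). Under the local condition of [1] and injectivity on the signal class, $O(n^2)$ single DCA steps give stable recovery (Theorem 3.5).

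Section 2 develops the recovery theory and Section 3 treats the algorithms. Section 4 works through an example, and Section 5 concludes.

**Notation.** The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We write $N=|T|$ and assume $1\le s\le N$. For $S\subseteq T$ we put $\bar S=T\setminus S$. The pseudoinverse of $A$ is $A^+$. Set
$$
\phi(v)=\|v\|_1-\|v\|_2,\qquad \Sigma_s=\{x:\|x_T\|_0\le s\},\qquad \sigma_s(x)=\min_{x'\in\Sigma_s}\|x-x'\|_1 .
$$
The class $\Sigma_s$ contains the signals considered in [1], and it also allows the prior information to be wrong. Since $F$ ignores the entries in $T^C$, exact recovery statements for the two classes are equivalent.

For a vector denoted by $h$, the numbers $u_1\ge u_2\ge\cdots$ are the magnitudes $|h_i|$, $i\in T$, followed by zeros. We write $u_{\le s}=(u_1,\dots,u_s)$ and $u_{>s}=(u_{s+1},u_{s+2},\dots)$.

## 2 Main Results

Let $w(z)=z_T/\|z_T\|_2$, with $w(z)=0$ if $z_T=0$, and define the convex function
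$$
Q_z(v)=\|v_T\|_1-\langle w(z),v\rangle .
$$

**Definition 2.1.** The *fiber* of $z$ is $z+\ker A$. We call $z$ a *global* or *local minimizer* if it is one for $F$ on its fiber. We call $z$ a *critical point* if it minimizes $Q_z$ on its fiber.

A point $z$ is critical exactly when the directional derivative $F'(z;g)$ is nonnegative for every $g\in\ker A$. Indeed, if $z_T\ne0$, then $F$ and $Q_z$ have the same directional derivatives at $z$. If $z_T=0$, both properties hold. In particular, local minimizers are critical.

**Definition 2.2.** We say that $A$ satisfies one of the following conditions if it holds for every $h\in\ker A\setminus\{0\}$:
$$
\begin{aligned}
(\mathrm L_s)&\qquad u_2>0\quad\text{and}\quad \textstyle\sum_{i<s}u_i\le\sum_{i>s}u_i;\\
(\mathrm G_s)&\qquad (\mathrm L_s)\quad\text{and}\quad \phi(u_{\le s})<\phi(u_{>s});\\
(\mathrm C_s)&\qquad \|u_{\le s}\|_1<\phi(u_{>s}).
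\end{aligned}
$$

Conditions $(\mathrm L_s)$ and $(\mathrm G_s)$ restate those of [1, Theorems 2.10 and 2.18]. The requirement $u_2>0$ is the rank condition there. Clearly $(\mathrm C_s)\Rightarrow(\mathrm G_s)\Rightarrow(\mathrm L_s)$.

We first collect some elementary facts. The monotonicity in (a) is also used in [5].

**Lemma 2.3.**

(a) *The function $\phi$ is nonnegative and vanishes exactly on vectors with at most one nonzero entry. It is nondecreasing in each $|v_i|$ and is $1$-Lipschitz for the $\ell_1$ norm.*

(b) *If $S\subseteq T$ and $|S|\le s$, then*
$$
\|h_S\|_1\le\|u_{\le s}\|_1,\quad \phi(h_S)\le\phi(u_{\le s}),\quad \|h_{\bar S}\|_1\ge\|u_{>s}\|_1,\quad \phi(h_{\bar S})\ge\phi(u_{>s}).
$$
*Equality holds when $S$ indexes $s$ largest magnitudes in $T$.*

(c) *If $u_2>0$ for all $h\in\ker A\setminus\{0\}$, then $F$ attains its minimum on every nonempty set $\{z:\|Az-y\|_2\le\varepsilon\}$, $\varepsilon\ge0$.*

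*Proof.* The first assertion of (a) is standard. The others hold because the derivative of $\phi$ with respect to $|v_i|$ is $1-|v_i|/\|v\|_2\in[0,1]$.

For (b), the $i$th largest magnitude of $h_S$ is at most $u_i$, and that of $h_{\bar S}$ is at least $u_{s+i}$. Now apply (a).

For (c), compactness gives $c>0$ with $F(g)\ge c\|g\|_1$ on $\ker A$. Writing $z=g+A^+Az$, we get $F(z)\ge c\|g\|_1-\|A^+Az\|_1$. Thus $F$ is coercive on any set where $Az$ is bounded. $\square$

### 2.1 Local Minimization

Condition $(\mathrm L_s)$ makes the signal a local minimizer. The next theorem decides when there is no other.

**Theorem 2.4.**

(i) *Every $x\in\Sigma_s$ is the only local minimizer in its fiber if and only if*
$$
u_2>0\quad\text{and}\quad\|u_{\le s}\|_1\le\phi(u_{>s})\qquad\text{for all }h\in\ker A\setminus\{0\}. \tag{2}
$$

(ii) *Every $x\in\Sigma_s$ is the only critical point in its fiber if and only if $(\mathrm C_s)$ holds.*

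(iii) *Assume $(\mathrm C_s)$, and let $\mu>0$ be the minimum of $\phi(u_{>s})-\|u_{\le s}\|_1$ over $h\in\ker A$ with $\|h\|_1=1$. Then every critical point $z$ and every $x\in\mathbb R^n$ satisfy*
$$
\|z-x\|_1\le\Big(1+\frac2\mu\Big)\|A^+A(z-x)\|_1+\Big(2+\frac2\mu\Big)\sigma_s(x).
$$

*Proof. Necessity in (i) and (ii).* If a nonzero $h\in\ker A$ has $u_2=0$, then $h$ and $0$ lie in $\Sigma_s$ and are global minimizers in the same fiber. So assume that $u_2>0$ always. Put
$$
\lambda=\min\Big\{\frac{\phi(h_{\bar S})}{\|h_S\|_1}:\ h\in\ker A,\ \|h\|_1=1,\ S\subseteq T,\ |S|=s\Big\}.
$$
The numerator and denominator never vanish together. Hence the ratio is continuous with values in $[0,\infty]$, and the minimum is attained at some pair $(h,S)$. By Lemma 2.3(b), $(\mathrm C_s)$ fails exactly when $\lambda\le1$, and (2) fails exactly when $\lambda<1$.

Suppose $\lambda\le1$. Let $x=-h_S\in\Sigma_s$ and $z=x+h\neq x$. Then $z_T=h_{\bar S}$ and $F(z)=\lambda\|h_S\|_1$. If $z_T=0$, then $z$ is a global minimizer and we are done.

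Otherwise take $g\in\ker A$ with $\|g\|_2\le\|z_T\|_2/2$. The inequality $\sqrt{a^2+b^2}\le a+b^2/(2a)$ gives
$$
F(z+g)\ge\|g_S\|_1+\phi\big((h+g)_{\bar S}\big)-\frac{\|g_S\|_1^2}{\|z_T\|_2}.
$$
Since $h+g\in\ker A$, the definition of $\lambda$ gives
$$
\phi\big((h+g)_{\bar S}\big)\ge\lambda\|(h+g)_S\|_1\ge F(z)-\lambda\|g_S\|_1 .
$$
Therefore
$$
F(z+g)-F(z)\ge\|g_S\|_1\Big(1-\lambda-\frac{\|g_S\|_1}{\|z_T\|_2}\Big).
$$
Thus $z$ is critical, and it is a local minimizer if $\lambda<1$.

*Sufficiency in (i) and (ii).* By Lemma 2.3(c), each fiber contains a global minimizer. It is therefore enough to rule out points other than $x$.

Let $z$ be any critical point. There is a subgradient $\xi$ of $v\mapsto\|v_T\|_1$ at $z$ such that $p=\xi-w(z)$ is orthogonal to $\ker A$. The vector $p$ is supported on $T$. It satisfies $\|p\|_\infty\le1$, because $w(z)_i$ is zero or has the sign of $z_i$.

Let $x\in\Sigma_s$, $S=\operatorname{supp}(x_T)$ and $h=z-x$. As $h_{\bar S}=z_{\bar S}$,
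$$
\langle p,h\rangle\ \ge\ \|h_{\bar S}\|_1-\langle w(z),h_{\bar S}\rangle-\|h_S\|_1\ \ge\ \phi(h_{\bar S})-\|h_S\|_1 . \tag{3}
$$
If $Az=Ax$, the left side is zero, and $(\mathrm C_s)$ forces $h=0$. This proves (ii).

Now assume only (2), with $Az=Ax$ and $h\ne0$. Then both inequalities in (3) are equalities, so $\|h_S\|_1=\phi(h_{\bar S})$. Since $u_2>0$, neither $h_S$ nor $h_{\bar S}$ vanishes. Equality in the Cauchy–Schwarz inequality then gives $z_S=0$.

Hence $x_T\ne0$, the vectors $x_T$ and $z_T$ have disjoint supports, and $\|x_T\|_1=F(z)$. For $0<\theta<1$ it follows that
$$
F\big((1-\theta)z+\theta x\big)<(1-\theta)F(z)+\theta\|x_T\|_1=F(z).
$$
So $z$ is not a local minimizer, which proves (i).

*Proof of (iii).* Choose $x'\in\Sigma_s$ with $\|x-x'\|_1=\sigma_s(x)$, and let $S=\operatorname{supp}(x'_T)$. Write $z-x'=g+e$, where $e=A^+A(z-x)+x-x'$ and $g\in\ker A$. Apply (3) to $x'$ and use Lemma 2.3(a) and (b):
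$$
\|e\|_1\ge\langle p,e\rangle=\langle p,z-x'\rangle\ge\phi(g_{\bar S})-\|g_S\|_1-\|e\|_1\ge\mu\|g\|_1-\|e\|_1 .
$$
Thus $\|z-x'\|_1\le(1+2/\mu)\|e\|_1$, and (iii) follows from the triangle inequality. $\square$

**Remark 2.5 (Relation to earlier sufficient conditions).** For $t=0$, the analyses in [4, 8] use hypotheses that imply $\|h_S\|_1+\|h\|_2<\|h_{\bar S}\|_1$ for all nonzero kernel vectors and all $|S|\le s$. See also the discussion in [5]. Those hypotheses are used there to control points whose objective value is at most that of the signal. Condition $(\mathrm C_s)$ replaces $\|h\|_2$ by the smaller quantity $\|h_{\bar S}\|_2$. It controls all critical points, and it is necessary for doing so.

### 2.2 Global Minimization

The inequality in $(\mathrm L_s)$ is not strict, so there may be no margin with which to absorb noise. We use a descent lemma instead. It places no restriction on $z_S$, and this is what makes the final constant independent of the signal.

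**Lemma 2.6.** *Let $h\in\mathbb R^n$ and $\emptyset\ne S\subseteq T$ satisfy*
$$
\|h_S\|_1-\min_{i\in S}|h_i|\le\|h_{\bar S}\|_1,\qquad \phi(h_S)<\phi(h_{\bar S}). \tag{4}
$$
*Then there are $\theta\in(0,1)$ and $\eta>0$ such that $F(z-\theta h)<F(z)$ for every $z$ with $\|(z-h)_{\bar S}\|_2\le\eta$.*

*Proof.* Put $D=\|h_S\|_1-\|h_{\bar S}\|_1$, $c=\|h_S\|_2$ and $b=\|h_{\bar S}\|_2$. Then (4) says that $D\le\min_{i\in S}|h_i|$ and $c>b+D$. Define
$$
\Gamma(\theta,\beta)=\begin{cases}\theta(c^2+b^2-D^2)-2\beta(b+D),&D\ge0,\\ \theta c-\beta-\theta D,&D<0.\end{cases}
$$
The value $\Gamma(1,b)$ is $c^2-(b+D)^2$ in the first case and $c-b-D$ in the second, so it is positive. Fix $\theta\in(0,1)$ with $\Gamma(\theta,b)>0$. Then fix $\eta>0$ so small that

- $\Gamma(\theta,\beta)>0$ whenever $|\beta-b|\le\eta$, and
- $\eta\le(1-\theta)|h_i|$ for every $i\in\bar S$ with $h_i\ne0$.

Let $z$ be as in the statement. With absolute values taken entrywise, set $a=|z_T|$, $d=|h_S|-|h_{\bar S}|$ and $\beta=\|a_{\bar S}\|_2$. Then $|\beta-b|\le\eta$.

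We have $|(z-\theta h)_T|\le a+\theta d$ entrywise. On $S$ this is the triangle inequality, and on $\bar S$ it holds with equality by the choice of $\eta$. By monotonicity,
$$
F(z-\theta h)-F(z)\le\phi(a+\theta d)-\phi(a)=\theta D+\|a\|_2-\|a+\theta d\|_2 .
$$
It remains to show that $\|a+\theta d\|_2>\|a\|_2+\theta D$.

*Case 1: $D\ge0$.* We have $\langle a,d\rangle\ge D\|a_S\|_1-\beta b$ and $\|a\|_2\le\|a_S\|_1+\beta$. Hence
$$
\|a+\theta d\|_2^2-(\|a\|_2+\theta D)^2=\theta\big(2\langle a,d\rangle-2D\|a\|_2+\theta(c^2+b^2-D^2)\big)\ge\theta\,\Gamma(\theta,\beta)>0 .
$$

*Case 2: $D<0$.* Since $a_S$ and $d_S$ are nonnegative,
$$
\|a+\theta d\|_2-\|a\|_2\ge\sqrt{\|a_S\|_2^2+\theta^2c^2}-\sqrt{\|a_S\|_2^2+\beta^2}\ge\min\{0,\theta c-\beta\}>\theta D .\qquad\square
$$

**Theorem 2.7 (Exact recovery is stable).** *The following statements are equivalent.*

(a) *$A$ satisfies $(\mathrm G_s)$.*

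(b) *Every $x\in\Sigma_s$ is the unique global minimizer in its fiber.*

(c) *There is a constant $C=C(A,T,s)$ such that every global minimizer $z$ and every $x\in\mathbb R^n$ satisfy*
$$
\|z-x\|_1\le C\big(\|A(z-x)\|_2+\sigma_s(x)\big). \tag{5}
$$

The equivalence of (a) and (b) is [1, Theorem 2.18], and is due to [6] for $t=0$. Statement (c) is the new part. The proof does not rely on those results.

*Proof.* (b) $\Rightarrow$ (a). Let $h\in\ker A\setminus\{0\}$. Let $I\subseteq T$ index $u_1,\dots,u_s$, and let $j\in I$ index $u_s$. Taking $x=-h_I$ in $F(x)<F(x+h)$ gives $\phi(u_{\le s})<\phi(u_{>s})$, and hence $u_2>0$. Taking $x=-h_I+Me_j$ and letting $M\to\infty$ gives $\sum_{i<s}u_i\le\sum_{i>s}u_i$.

(a) $\Rightarrow$ (c). Suppose that no constant works for all $x\in\Sigma_s$. Both $\Sigma_s$ and the set of global minimizers are cones. So there are $x^j\in\Sigma_s$ and global minimizers $z^j$ with
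$$
\|z^j-x^j\|_1=1,\qquad A(z^j-x^j)\to0 .
$$
Along a subsequence, $z^j-x^j\to h\in\ker A\setminus\{0\}$, and all $x^j_T$ are supported in one set $S\subseteq T$ of size $s$. In particular $z^j_{\bar S}\to h_{\bar S}$.

Since $\|h_S\|_1-\min_{i\in S}|h_i|\le\sum_{i<s}u_i$, condition $(\mathrm G_s)$ and Lemma 2.3(b) give (4). By Lemma 2.6, $F(z^j-\theta h)<F(z^j)$ for large $j$. This contradicts the minimality of $z^j$ in its fiber.

Hence (5) holds on $\Sigma_s$ with some constant $C_0$. For general $x$, apply this to an $\ell_1$-nearest point of $\Sigma_s$. With $\|A\|$ the spectral norm, we obtain
$$
\|z-x\|_1\le C_0\|A(z-x)\|_2+(1+C_0\|A\|)\,\sigma_s(x).
$$

(c) $\Rightarrow$ (b). A kernel vector $h$ with $u_2=0$ is a global minimizer, so (5) with $x=0$ gives $h=0$. By Lemma 2.3(c), every fiber contains a global minimizer. By (5), any global minimizer in the fiber of $x\in\Sigma_s$ equals $x$. $\square$

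**Corollary 2.8 (Noisy measurements).** *Assume $(\mathrm G_s)$, and let $\|y-Ax\|_2\le\varepsilon$. The problem of minimizing $F(z)$ subject to $\|Az-y\|_2\le\varepsilon$ has a solution, and every solution $\hat x$ satisfies*
$$
\|\hat x-x\|_1\le C\big(2\varepsilon+\sigma_s(x)\big).
$$

*Proof.* Existence is Lemma 2.3(c). The feasible set is a union of fibers, so $\hat x$ is a global minimizer in the sense of Definition 2.1. Apply (5). $\square$

### 2.3 Consequences: comparison of orders and a RIP condition

We first determine how much sparsity must be given up to pass from local recovery to the absence of other critical points.

**Proposition 2.9.** *Let $1\le s<r\le(N+1)/2$ be integers. The implication $(\mathrm L_r)\Rightarrow(\mathrm C_s)$ holds for all matrices with $|T|=N$ if and only if*
$$
2(r-s)-1>\sqrt{N-s}.
$$

*Proof. Necessity.* Let $\ker A$ be spanned by a vector whose entries on $T$ are $(N-2r+2,1,\dots,1)$. Then $\sum_{i<r}u_i=N-r=\sum_{i>r}u_i$, so $(\mathrm L_r)$ holds. Moreover,
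$$
\phi(u_{>s})-\|u_{\le s}\|_1=2(r-s)-1-\sqrt{N-s}.
$$

*Sufficiency.* Since $r\ge2$, condition $(\mathrm L_r)$ forces $u_{r+1}>0$. Normalize so that $u_r=1$. Obtain $v$ from $u_{>s}$ by lowering $u_{s+1},\dots,u_r$ to $1$. Then $\|v\|_2\le\sqrt{N-s}$, and
$$
\|v\|_1\ge(r-s)+\sum_{i<r}u_i\ge\|u_{\le s}\|_1+2(r-s)-1 .
$$
Hence $\phi(u_{>s})\ge\phi(v)>\|u_{\le s}\|_1$. $\square$

Let $\delta_{2k}$ be the least $\delta\ge0$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2k$-sparse $v$. We use the following lemma of Cai and Zhang [3, Lemma 1.1].

*Let $q$ be a positive integer and $\tau>0$. If $\|b\|_\infty\le\tau$ and $\|b\|_1\le q\tau$, then $b$ is a convex combination of $q$-sparse vectors $b^i$ with $\operatorname{supp}(b^i)\subseteq\operatorname{supp}(b)$ and $\|b^i\|_\infty\le\tau$.*

**Theorem 2.10 (RIP condition).** *Let $k\ge2$ and $s=k-t\ge1$. Suppose that for some integer $1\le j\le k-1$,*
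$$
\delta_{2k}^2<\frac{(4j-1)(k-j)}{(4j-1)(k-j)+4j(s+j)} . \tag{6}
$$
*Then $(\mathrm C_s)$ holds. In particular, taking $j=1$, it holds if*
$$
\delta_{2k}<\sqrt{\frac{3(k-1)}{7k-4t+1}} . \tag{7}
$$

*Proof.* Write $\delta=\delta_{2k}<1$, and let $h\in\ker A\setminus\{0\}$. Then $h$ has more than $2k$ nonzero entries, so $\rho=\sum_{i>s+j}u_i$ is positive. We split $h$ as in [3].

Let $\Omega$ consist of $T^C$ and the indices of $u_1,\dots,u_{s+j}$, so that $|\Omega|=k+j$. Put $\tau=\rho/(k-j)$ and $E=\{i\notin\Omega:|h_i|>\tau\}$. Then $q=k-j-|E|$ is a positive integer.

Let $a=h_{\Omega\cup E}$ and $b=h-a$. We have $\|b\|_\infty\le\tau$ and $\|b\|_1\le q\tau$, so $b$ is a convex combination of vectors $b^i$ as above. Each $a+b^i$ is $2k$-sparse, and $\|b^i\|_2^2\le\rho^2/(k-j)$. The RIP gives
$$
\langle Aa,A(a+b^i)\rangle\ge\|a\|_2^2-\delta\|a\|_2\sqrt{\|a\|_2^2+\rho^2/(k-j)} .
$$
The corresponding convex combination of the left sides is $\langle Aa,Ah\rangle=0$. With $\gamma=\sqrt{1-1/(4j)}$, it follows from (6) that
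$$
\|u_{\le s+j}\|_1^2\le(s+j)\|a\|_2^2\le\frac{(s+j)\,\delta^2}{(k-j)(1-\delta^2)}\,\rho^2<\gamma^2\rho^2 .
$$

Now let $c=u_{s+j}$ and $L=jc+\rho$. The last inequality gives
$$
\|u_{\le s}\|_1<\gamma\rho-jc=\gamma L-(1+\gamma)jc .
$$
Lowering $u_{s+1},\dots,u_{s+j}$ to $c$ shows that $\phi(u_{>s})\ge L-\sqrt{cL}$. By the arithmetic–geometric mean inequality,
$$
\phi(u_{>s})-\|u_{\le s}\|_1>(1-\gamma)L+(1+\gamma)jc-\sqrt{cL}\ge\Big(2\sqrt{j(1-\gamma^2)}-1\Big)\sqrt{cL}=0 .\qquad\square
$$

**Remark 2.11 (Relation to [1, Theorem 2.23]).** That theorem assumes $s\ge2$ and $\delta_{2k}<(t+1)/(2k-t-1)$, and it concludes local recovery. In terms of $\delta_{2k}^2/(1-\delta_{2k}^2)$, its threshold and the threshold (7) are, respectively,
$$
\frac{(k-s+1)^2}{4k(s-1)}\qquad\text{and}\qquad\frac{3(k-1)}{4(s+1)} .
$$
The second is strictly larger, because $(k-s+1)^2/k<k-1$ and $1/(s-1)\le3/(s+1)$. For $k=22$ and $t=0,4,8$, the thresholds for $\delta_{2k}$ in [1] are about $0.023$, $0.128$ and $0.257$. Those given by (6) with $j=2$ exceed $0.649$, $0.683$ and $0.722$.

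For $t=0$ and $j=\lfloor\sqrt k\rfloor$, the threshold tends to $1/\sqrt2$ as $k\to\infty$. No larger limit is possible. Indeed, $(\mathrm C_k)$ implies the $\ell_1$ null space property. For any $\varepsilon>0$ and large $k$, that property fails for some matrices with $\delta_{2k}<1/\sqrt2+\varepsilon$ [3]. We do not claim that (6) is optimal for fixed $k$.

## 3 Numerical Algorithm

**The DCA iteration.** Given $y$ in the range of $A$, call $z^+$ a *successor* of $z$ if it minimizes $Q_z$ on $\{v:Av=y\}$. This is a linear program, and it has a solution because $Q_z\ge0$. A *DCA sequence* starts at any $z^0\in\mathbb R^n$ and takes $z^{j+1}$ to be any successor of $z^j$. This is the outer iteration of [1, Algorithm 1], with exact subproblem solutions and an arbitrary start.

The analysis follows the indices at which an iterate has the wrong sign. For a fixed signal $x$, let
$$
W(z)=\{i\in T:x_iz_i<0\}.
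$$

**Lemma 3.1.** *Assume $(\mathrm C_s)$, and let $x\in\Sigma_s$ and $y=Ax$. If $z^+\ne x$ is a successor of $z$, then*
$$
\|x_{W(z^+)}\|_1<\tfrac12\|x_{W(z)}\|_2 .
$$

*Proof.* After changing the signs of some columns of $A$, we may assume $x_T\ge0$. Put $S=\operatorname{supp}(x_T)$, $h=z^+-x$ and $w=w(z)$. There is a subgradient $\xi$ of $v\mapsto\|v_T\|_1$ at $z^+$ with $\langle\xi-w,h\rangle=0$.

The indices in $\bar S$ contribute at least $\phi(h_{\bar S})>\|h_S\|_1$ to this inner product. Hence
$$
\sum_{i\in S}r_i<0,\qquad\text{where } r_i=|h_i|+(\xi_i-w_i)h_i .
$$
Write $w_i^-=\max\{-w_i,0\}$. For $i\in S$ there are three possibilities.

- If $h_i\ge0$, then $\xi_i=1$ and $r_i\ge0$.
- If $-x_i\le h_i<0$, then $r_i=(1-\xi_i+w_i)|h_i|\ge-w_i^-x_i$.
- If $h_i<-x_i$, that is, $i\in W(z^+)$, then $\xi_i=-1$ and $r_i=(2+w_i)|h_i|\ge2x_i-w_i^-x_i$.

Summing and using $\|w\|_2\le1$, we obtain
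$$
2\|x_{W(z^+)}\|_1<\sum_{i\in S}w_i^-x_i\le\|x_{W(z)}\|_2 .\qquad\square
$$

**Theorem 3.2 (Finite termination).** *The following statements are equivalent.*

(a) *$A$ satisfies $(\mathrm C_s)$.*

(b) *For every $x\in\Sigma_s$, every DCA sequence for $y=Ax$ converges to $x$.*

(c) *For every $x\in\Sigma_s$, every DCA sequence for $y=Ax$ has $z^j=x$ for all $j\ge s+1$.*

*If these hold, $x\in\Sigma_s$ and $x_T\ne0$, then also $z^j=x$ for all $j>1+\log_2(\|x_T\|_2/x_{\min})$. Here $x_{\min}$ is the smallest nonzero magnitude in $x_T$.*

*Proof.* Clearly (c) implies (b). A critical point gives a constant DCA sequence, so (b) implies (a) by the necessity argument for Theorem 2.4(ii).

Assume (a). Since $W(x)=\emptyset$, Lemma 3.1 shows that the only successor of $x$ is $x$. Suppose that $z^J\ne x$ for some $J\ge1$. Then no earlier iterate equals $x$.

Write $W_j=W(z^j)$. Lemma 3.1 gives $\|x_{W_{j+1}}\|_1<\frac12\|x_{W_j}\|_1$ for $0\le j<J$, and therefore
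$$
\|x_{W_j}\|_1>\sum_{l=j+1}^J\|x_{W_l}\|_1\qquad(0\le j<J).
$$
So each of $W_0,\dots,W_{J-1}$ contains an index that lies in none of the later sets up to $W_J$. These $J$ indices are distinct and belong to $\operatorname{supp}(x_T)$. Hence $J\le s$, which proves (c).

Finally, $W_{J-1}\neq\emptyset$, so the lemma also gives $x_{\min}\le\|x_{W_{J-1}}\|_2\le2^{-(J-1)}\|x_T\|_2$. This is the last assertion. $\square$

**Theorem 3.3 (The count $s+1$ is optimal).** *For every $s\ge1$ and $t\ge0$ there are $n$, a set $T$ with $|T^C|=t$, a matrix $A$ satisfying $(\mathrm C_s)$, a signal $x\in\Sigma_s$ and a feasible start $z^0$ with the following property. The DCA sequence is uniquely determined, and $z^s\ne x$.*

*Proof.* It suffices to treat $t=0$, since we may take a direct sum with the $t\times t$ identity matrix.

*Step 1: construction.* Let $\eta=\pi/(2s+4)$ and $\psi(\tau)=-\cos\tau-\tau\sin\eta$. On $(-\pi/2,\pi/2)$ the function $\psi$ is strictly convex, with minimum at $\eta$. Fix $R\ge2$ such that
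$$
R\big(\psi(i\eta)-\psi(\eta)\big)>6\qquad\text{for all integers }i\ne1\text{ with }|i|\le s. \tag{8}
$$
Let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$, and put $e_{s+1}=0$. For $0\le j\le s$ define
$$
v^j=\big(-e_{j+1},\ R\cos((j+1)\eta),\ R\sin((j+1)\eta)\big)\in\mathbb R^{s+2}.
$$
The last two entries are positive and $\|v^j\|_1\le2R$. For $j<s$ we have $\|v^j\|_2=\nu:=\sqrt{1+R^2}$.

Set $x_{s+1}=0$, and $x_l=\nu(2x_{l+1}+13R)$ for $l=s,\dots,1$. Let $\bar x=(x_1,\dots,x_s,0,0)$ and
$$
\Lambda_j=\|\bar x\|_1+10R-Rj\eta\sin\eta-\|v^j\|_1 .
$$
Then
$$
\|\bar x\|_1+6R\le\Lambda_j\le\|\bar x\|_1+10R,\qquad\|v^j-\bar x\|_1\le\Lambda_j-4R. \tag{9}
$$
Append disjoint blocks $B_0,\dots,B_s$ of $M$ coordinates each. Put
$$
x=(\bar x,0),\qquad z^j=\Big(v^j,\frac{\Lambda_j}{M}\mathbf 1_{B_j}\Big),\qquad h^j=z^j-x .
$$
Let $A$ have kernel $\operatorname{span}\{h^0,\dots,h^s\}$. We show that this works for all large $M$.

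*Step 2: condition $(\mathrm C_s)$.* Let $h=\sum_j\alpha_jh^j$ and $\Lambda=\max_j\Lambda_j$. On the appended blocks, $h$ has $\ell_1$ norm $\sum_j\Lambda_j|\alpha_j|$. Its $\ell_2$ norm there is at most $\Lambda\|\alpha\|_1/\sqrt M$, and its entries there have magnitude at most $\Lambda\|\alpha\|_1/M$. On the first $s+2$ coordinates, its $\ell_1$ norm is at most $\sum_j(\Lambda_j-4R)|\alpha_j|$.

By monotonicity of $\phi$, every $S$ of size $s$ therefore satisfies
$$
\phi(h_{\bar S})-\|h_S\|_1\ge\Big(4R-\frac{2s\Lambda}{M}-\frac{\Lambda}{\sqrt M}\Big)\|\alpha\|_1 .
$$
This is positive for $\alpha\ne0$ and large $M$.

*Step 3: $z^l$ is the only successor of $z^{l-1}$, for $1\le l\le s$.* Define
$$
P(\alpha)=\Big\|\bar x+\sum_j\alpha_j(v^j-\bar x)\Big\|_1+\sum_j\Lambda_j|\alpha_j|-\frac1\nu\sum_j\alpha_j\langle v^{l-1},v^j-\bar x\rangle .
$$
This function does not depend on $M$. It differs from $Q_{z^{l-1}}(x+\sum_j\alpha_jh^j)$ by a constant and a linear form whose coefficients tend to $0$ as $M\to\infty$.

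A polyhedral convex function with a unique minimizer grows at least linearly away from it. It therefore keeps that unique minimizer under small linear perturbations. So it is enough to show that $P$ is minimized only at the point $\alpha^*$ with $\alpha^*_l=1$ and all other entries zero.

Let $\xi\in\mathbb R^{s+2}$ have the entry $\zeta\in[0,1]$ in position $l$, the entry $-1$ in position $l+1$ if $l<s$, and the entry $1$ elsewhere. Then $\langle\xi,v^l\rangle=\|v^l\|_1$. Put $g=v^{l-1}/\nu-\xi$. We have $\langle g,v^l\rangle\in[-2R,0]$ and
$$
\langle g,v^l-\bar x\rangle=\langle g,v^l\rangle+\|\bar x\|_1+13R-(1-\zeta)x_l .
$$
By (9), this exceeds $\Lambda_l$ at $\zeta=1$ and is less than $\Lambda_l$ at $\zeta=0$. Fix $\zeta\in(0,1)$ such that $\langle g,v^l-\bar x\rangle=\Lambda_l$.

For every $j$,
$$
\big|\langle\xi,v^j\rangle-\|v^j\|_1\big|\le2,\qquad\big|\langle v^{l-1},v^j\rangle/\nu-R\cos((j-l+1)\eta)\big|\le1 .
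$$
Hence $\Lambda_j-\langle g,v^j\rangle$ is within $3$ of $R\psi((j-l+1)\eta)$ plus a constant independent of $j$. For $j\ne l$, (8) now gives
$$
\Lambda_j-\langle g,v^j-\bar x\rangle=\big(\Lambda_j-\langle g,v^j\rangle\big)-\big(\Lambda_l-\langle g,v^l\rangle\big)>0 .
$$
Also $\|g\|_\infty\le2$, so $\langle g,v^j-\bar x\rangle\ge\Lambda_l-8R>-\Lambda_j$. Thus $|\langle g,v^j-\bar x\rangle|<\Lambda_j$ for $j\ne l$.

Bounding the first term of $P$ below by the inner product with $\xi$, we obtain
$$
P(\alpha)\ge\langle\xi,\bar x\rangle+\sum_j\big(\Lambda_j|\alpha_j|-\alpha_j\langle g,v^j-\bar x\rangle\big)\ge\langle\xi,\bar x\rangle=P(\alpha^*).
$$
Equality in the second inequality forces $\alpha_j=0$ for $j\ne l$. Since $|\xi_l|<1$, equality in the first then forces the $l$th coordinate $(1-\alpha_l)x_l$ to vanish. So $\alpha=\alpha^*$.

The DCA sequence from $z^0$ is therefore $z^0,z^1,\dots,z^s$, with $z^s\neq x$. By Theorem 3.2, all later iterates equal $x$. $\square$

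**Remark 3.4 (Relation to [10]).** From $z^0=0$, the first DCA step is truncated $\ell_1$ minimization, which is already exact under $(\mathrm C_s)$. That start is the one analysed in [10] for $t=0$. Theorem 3.2 concerns all starting points, and it identifies exactly when the choice of start does not affect recovery.

**Restarts.** When only $(\mathrm L_s)$ or $(\mathrm G_s)$ holds, the start does matter. A short list of starts, independent of the data, is nevertheless enough. Each start guesses up to two support indices and their signs, and then uses the guess much as [11, 12] use a known partial support.

> **Algorithm 1.** *Input:* $A$, $y$, $T$, $s$.
> 1. Let $\mathcal Z$ be the set of the $2N^2+1$ vectors in $\{0,\pm1\}^n$ supported on at most two indices of $T$.
> 2. For each $z\in\mathcal Z$, compute one successor of $z$ for the data $AA^+y$.
> 3. Return a computed vector $\hat x$ for which $\sigma_s(\hat x)$ is smallest.

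**Theorem 3.5.** *Assume $(\mathrm L_s)$. Then every $x\in\Sigma_s$ is the unique successor of some $z\in\mathcal Z$ for the data $Ax$. If in addition $A$ is injective on $\Sigma_s$, there is a constant $C=C(A,T,s)$ such that the output of Algorithm 1 satisfies*
$$
\|\hat x-x\|_1\le C\big(\|y-Ax\|_2+\sigma_s(x)\big)\qquad\text{for all }x\in\mathbb R^n,\ y\in\mathbb R^m .
$$
*In particular, under $(\mathrm G_s)$, Algorithm 1 returns the global solution of (1) whenever $y\in A\Sigma_s$.*

*Proof.* Let $x\in\Sigma_s$ and $S=\operatorname{supp}(x_T)$. Choose $J\subseteq S$ of size $\min\{2,|S|\}$, and put $z=\operatorname{sign}(x_J)$ and $w=w(z)$. For $h\in\ker A\setminus\{0\}$,
$$
Q_z(x+h)-Q_z(x)\ge q(h):=\|h_{\bar S}\|_1-\sum_{i\in S}(1-|w_i|)|h_i| .
$$
If $|S|\le1$, then $q(h)\ge u_2>0$.

If $|S|\ge2$, the weights $1-|w_i|$ lie in $[0,1]$ and sum to at most $s-\sqrt2$. The weighted sum is then at most $\sum_{i\le s-2}u_i+(2-\sqrt2)u_{s-1}$. By $(\mathrm L_s)$, we get $q(h)\ge(\sqrt2-1)u_{s-1}$. This is positive because $\sum_{i>s}u_i\ge u_1>0$.

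Only finitely many functions $q$ occur. By compactness there is $c>0$, independent of $x$, with
$$
Q_z(x+h)-Q_z(x)\ge c\|h\|_1\qquad(h\in\ker A). \tag{10}
$$
This proves the first assertion.

Now let $y$ be arbitrary, and put $e=A^+(y-Ax)$, so that $A(x+e)=AA^+y$. The computed successor of $z$ has the form $z^*=x+e+h$ with $h\in\ker A$, and $Q_z(z^*)\le Q_z(x+e)$. Since $Q_z$ is $2$-Lipschitz for the $\ell_1$ norm, (10) gives $c\|h\|_1\le4\|e\|_1$. Hence
$$
\sigma_s(\hat x)\le\sigma_s(z^*)\le(1+4/c)\|e\|_1 .
$$
Choose $x'\in\Sigma_s$ with $\|\hat x-x'\|_1=\sigma_s(\hat x)$. Injectivity on $\Sigma_s$ means that $A$ is injective on each of the finitely many coordinate subspaces whose union is $\Sigma_{2s}$. So, for a constant $C'=C'(A,T,s)$,
$$
\|x'-x\|_1\le C'\|A(x'-x)\|_2=C'\|A(x'-\hat x)+Ae\|_2 .
$$
The last two displays prove the error bound for $x\in\Sigma_s$. The general case follows by passing to a nearest point of $\Sigma_s$, as in Theorem 2.7. Finally, $(\mathrm G_s)$ includes $(\mathrm L_s)$, and it implies injectivity on $\Sigma_s$ by Theorem 2.7(b). $\square$

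**Remark 3.6 (Complexity).** Injectivity on $\Sigma_s$ is necessary for any decoder. The proof also works if the magnitude $1/\sqrt2$ in $w(z)$ is replaced by any $\kappa\in(1/2,1]$, with $2\kappa-1$ in place of $\sqrt2-1$. With rational $\kappa$ and rational data, the algorithm runs in polynomial time. So, although (1) is NP-hard in general [9], it is solvable in polynomial time on all rational instances covered by [1, Theorem 2.18].

## 4 An Example

Let $t=0$ and $s=2$, and let $\ker A$ be spanned by
$$
h=(9,9,1,\dots,1)\in\mathbb R^{11}.
$$
Then $u_1=9=\sum_{i>2}u_i$, and $\phi(u_{\le2})=18-9\sqrt2<6=\phi(u_{>2})$. Thus $(\mathrm G_2)$ holds, with equality in $(\mathrm L_2)$. Both $(\mathrm C_2)$ and the $\ell_1$ null space property of order $2$ fail.

**Behaviour under noise.** The usual proofs of stability use only feasibility and the inequality $F(z)\le F(x)$. No such proof can give Theorem 2.7. For $0<\varepsilon<1$, take
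$$
x=(-9,M,0,\dots,0),\qquad z=x+h-\varepsilon e_3 .
$$
As $M\to\infty$, we have $F(x)\to9$ and $F(z)\to9-\varepsilon$. For large $M$, therefore, $F(z)<F(x)$ and $\|A(z-x)\|_2=\varepsilon\|Ae_3\|_2$, while $\|z-x\|_1>26$. Exact minimizers still satisfy (5).

This kernel lies on the boundary of the set defined by $(\mathrm G_2)$, because increasing $h_1$ violates $(\mathrm L_2)$. For separable penalties, the relation between robustness and the interior of the exact recovery set is studied in [14].

**Behaviour of the algorithms.** Let $x=(-9,-9,0,\dots,0)$ and $y=Ax$, and write the feasible points as $x+\tau h$. Start the DCA at $0$, or at the point $A^+y$ used in [1], which is orthogonal to $h$.

The first step minimizes $18|1-\tau|+9|\tau|$ and gives $\tau=1$. The second minimizes $18|1-\tau|+9|\tau|-3\tau$ and again gives $\tau=1$. So the iteration stops at $x+h$, although $x$ is the unique global minimizer.

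From the start $-e_1-e_2\in\mathcal Z$, one step minimizes $18|1-\tau|+9|\tau|-9\sqrt2\,(1-\tau)$ and gives $\tau=0$. Algorithm 1 therefore returns $x$.

## 5 Conclusion

The global recovery condition of [1] already implies stable recovery and, for data generated by sparse signals, a polynomial-time method for finding the solution. The stronger condition $(\mathrm C_s)$ is exactly what excludes all other critical points. Under it, the worst-case number of exact DCA steps is $k-t+1$.

Three questions are not settled here. The constants in Theorems 2.7 and 3.5 are not explicit. The iteration count assumes exact data and exact subproblem solutions. The best RIP threshold for $(\mathrm C_s)$ at fixed $k$ and $t$ is not determined.
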